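\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\dist}{\mathrm{dist}}

\title{The Limits of Sparse Vector Gating in Differentially Private\\ Distributed Learning over Public Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse vector technique (SVT) lets a data holder watch $T$ queries for a significant one using only $O(\log T)$ records. In the private ADMM algorithm of Ding et al., every agent applies SVT to the decrease of its own loss. A better rule would look at all agents together, and with a trusted curator every such rule is as cheap as SVT. In this paper, we determine which rules stay cheap without a curator. We consider a fixed number of agents who exchange public messages, queries that arrive online, and any rule given by two disjoint compact sets of query values with a small tolerance. Under $\rho$-zCDP, either independent local SVTs implement the rule, or it needs $\Theta(\sqrt{T/\rho})$ records, however the agents interact. Under $(\epsilon,\delta)$-DP with $e^{-T}\le\delta\le(\epsilon/T)^2$, there are exactly three possibilities: $\Theta(\log T/\epsilon)$, $\Theta(\log(1/\delta)/\epsilon)$ and $\Theta(\sqrt{T\log(1/\delta)}/\epsilon)$. Here $\rho,\epsilon\le1$ and the constants depend on the rule. A topological criterion decides between the cases. Tests of the global objective, of a vote and of consensus all fall in the most expensive class. The middle class separates zCDP from approximate DP exponentially. The lower bounds hold already for clipped logistic losses in dimension $O(T)$.
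\end{abstract}

\section{Introduction}

Distributed learning algorithms exchange many messages, and under differential privacy (DP) each message that depends on the data uses part of a fixed budget. Composition over $T$ iterations multiplies the required number of records by about $\sqrt T$. The sparse vector technique (SVT) \cite{DNRRV,DR} is the standard way around this cost. It reports the first of $T$ queries that exceeds a threshold, and it needs only $O(\log T)$ records.

Ding, Wang, Liang, Bi and Pan \cite{Ding} bring SVT into decentralized ADMM. In their algorithm IPP-ADMM, an agent broadcasts a new model only if a private test finds that the model lowers its own clipped objective. Privacy is accounted for in zero-concentrated DP (zCDP), and the authors propose carrying the idea to other distributed frameworks. The agents, however, want to minimize the \emph{sum} of their objectives, and a local decrease neither implies nor follows from a global one. One would rather test whether the global objective decreases, whether most agents benefit, or whether the agents disagree. We call any such joint rule a \emph{gate}. A trusted curator can implement every gate with one SVT. We ask which gates the agents can implement by themselves at a similar cost.

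Earlier work falls into two groups. The first gives protocols. Friedman et al.\ \cite{FSKS} monitor a global condition by having each node test privately whether it remains in a local safe zone. For one data holder under approximate DP, stable answers can be released exactly, with a charge only for the unstable ones \cite{BSU,BTT}. The second group proves lower bounds for particular tasks. McGregor et al.\ \cite{MMPRTV} bound the information revealed by pure DP two-party protocols. Selection and sparse mean estimation have polynomial cost in the interactive local model \cite{DuchiRogers} and in the pan-private and robust shuffle models \cite{CU}, and there are related bounds for pure DP silos \cite{ZNZ}. Most recently, Asi et al.\ \cite{Asi} show that selection among $T$ candidates from Gaussian aggregates needs $\Omega(\sqrt{T/\rho})$ users, and they propose SVT on sums as an additional trusted primitive.

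These lower bounds concern sums, and they do not say which other rules are expensive. Moreover, the usual way to pass from one record per agent to $n$ records is group privacy, which is vacuous under $(\epsilon,\delta)$-DP once $n\epsilon\gg\log(1/\delta)$. We will see that some gates do become cheap at exactly that point.

In this paper, we classify all gates, for a fixed number of agents whose messages are public. To our knowledge no such classification was known, even for two agents. Our contributions are as follows; throughout, $\rho,\epsilon\le1$, $\delta\le(\epsilon/T)^2$, and the tolerance of the gate is a small constant.

\begin{itemize}
\item Under zCDP, the architecture of IPP-ADMM cannot be improved. Every gate that can be implemented with $o(\sqrt{T/\rho})$ records per agent can be implemented by independent local SVTs. All other gates need $\Theta(\sqrt{T/\rho})$ records.

\item Under $(\epsilon,\delta)$-DP, there are three classes of gates. We describe them geometrically and determine the sample complexity of each in $T$, $\epsilon$ and $\delta$, up to constants depending on the gate. For constant $\epsilon$ and $\rho$, gates of the middle class need $O(\log T)$ records when $\delta=1/\mathrm{poly}(T)$, but $\Omega(\sqrt T)$ records under zCDP.

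\item For the gate on the global objective, we also find the exact dependence on the number $N$ of agents and on the resolution $\alpha$. It needs $\Theta(\sqrt{T\log(1/\delta)/N}/(\alpha\epsilon))$ records per agent when $T$ exceeds a constant multiple of $N\log(1/\delta)$.
\end{itemize}

The lower bounds allow arbitrary interaction, computation and message length. They concern the gate as a subroutine that must work for all datasets and all sequences of models, in dimension linear in $T$. They make no claim about the particular models that one run of ADMM produces.

Section~\ref{sec:problem} sets up the problem, states the classification and collects the tools. Section~\ref{sec:upper} gives the protocols and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:examples} treats concrete gates, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

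There are $N\ge2$ agents, and agent $i$ holds a dataset $D_i$ of $n$ records. Let $V=[0,1]^m$; the case relevant to IPP-ADMM is $m=1$. In round $t=1,\dots,T$, public queries $q_{t,1},\dots,q_{t,N}$ from records to $V$ are revealed. The \emph{reading} of the round is
\[
v_t=(v_{t,1},\dots,v_{t,N})\in V^N,\qquad v_{t,i}=\frac1n\sum_{z\in D_i}q_{t,i}(z).
\]
The agents then write messages on a public board, using private coins and private memory. The board and the queries revealed so far determine who speaks next, when the round ends, and whether its verdict is \emph{silent} or \emph{fire}. The run stops at the first firing, so our lower bounds also apply when several firings are allowed. The number of messages has an arbitrary finite bound. The transcript consists of all messages and verdicts. This model includes every communication graph whose links are observed.

All distances are in the $\ell_\infty$ norm. We write $K^r$ for the closed $r$-neighborhood of $K\subseteq V^N$, and $\pr_iK\subseteq V$ for its projection to agent $i$.

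\begin{definition}[\textbf{Gate}]
A gate is a pair $(Q,Y)$ of disjoint nonempty compact subsets of $V^N$. A protocol \emph{implements} it with tolerance $\gamma$ if the following holds for all datasets and query sequences. With probability at least $2/3$, the protocol neither fires in a round with $v_t\in Q^\gamma$ nor is silent in a round with $v_t\in Y^\gamma$.
\end{definition}

For a compact set $K\subseteq V^N$ put $P(K)=\prod_i\pr_iK$, and put
\[
H(Q)=\bigcup\big\{P(K):\ K\subseteq Q\text{ is compact and every }\pr_iK\text{ is connected}\big\}.
\]
Thus $Q\subseteq H(Q)\subseteq P(Q)$. The sets $K$ in the union need not be connected themselves.

\begin{definition}[\textbf{Classes of gates}]
A gate is \emph{local} if $Y$ misses $P(Q)$. It is \emph{splittable} if $Y$ meets $P(Q)$ but misses $H(Q)$. It is \emph{tangled} if $Y$ meets $H(Q)$.
\end{definition}

The \emph{sample complexity} of a gate is the least $n$ for which it has a private implementation over every record domain. Our main result is the following.

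\begin{theorem}\label{thm:main}
Fix $N\ge2$, $m\ge1$, a gate $(Q,Y)$ and a sufficiently small tolerance $\gamma>0$. Let $T$ be sufficiently large, $\rho,\epsilon\in(0,1]$, $0\le\delta\le(\epsilon/T)^2$, and $\Lambda=\min\{T,\ln(1/\delta)\}$. The sample complexity is
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $\rho$-zCDP & $(\epsilon,\delta)$-DP\\
\midrule
local & $O(\log T/\sqrt\rho)$ & $\Theta(\log T/\epsilon)$\\
splittable & $\Theta(\sqrt{T/\rho})$ & $\Theta(\Lambda/\epsilon)$\\
tangled & $\Theta(\sqrt{T/\rho})$ & $\Theta(\sqrt{T\Lambda}/\epsilon)$\\
\bottomrule
\end{tabular}
\end{center}
The constants and the threshold on $T$ depend only on $N,m,Q,Y,\gamma$. The lower bounds hold even for protocols that handle only the logistic instances defined next, in dimension $NmT$.
\end{theorem}

\subsection{Loss Queries}

Fix a clipping level $C>0$ and let $\ell(u)=\min\{C,\ln(1+e^{-u})\}$. In a \emph{logistic instance} of dimension $d$, a record is a pair $(x,y)$ with $x\in\mathbb R^d$, $\|x\|_2\le1$ and $y=\pm1$. Each component of each query has the form
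\begin{equation}\label{eq:loss}
(x,y)\mapsto\frac12+\frac{\ell(y\,\theta^\top x)-\ell(y\,\theta'^\top x)}{2C}
\end{equation}
for public models $\theta,\theta'$. This is the data-dependent part of the quality function of \cite{Ding}, rescaled to $[0,1]$. In a \emph{coordinate instance} of dimension $d$, records lie in $[0,1]^d$ and each query reads $m$ coordinates. By the next lemma, it suffices to prove lower bounds for coordinate instances.

\begin{lemma}\label{lem:logistic}
An implementation for logistic instances with tolerance $\gamma\in(0,1)$ gives one for coordinate instances with tolerance $\gamma/2$, and with the same $n$, $d$ and privacy. No tolerance is lost if all entries lie in $[1/4,3/4]$.
\end{lemma}

\begin{proof}
The function $\psi(u)=\frac12+(\ell(-u)-\ell(u))/(2C)$ is continuous, with limits $0$ and $1$. Hence $\psi([-B,B])\supseteq[\gamma/2,1-\gamma/2]$ for some $B$. Clamp every entry $z_j$ of a record to this interval, which moves each reading by at most $\gamma/2$. Choose $u_j\in[-B,B]$ with $\psi(u_j)=z_j$, and encode the record as $x=u/(B\sqrt d)$, $y=1$. With $\theta'=-\theta=B\sqrt d\,e_j$, the query \eqref{eq:loss} returns $z_j$. For the last claim, use the interval $[1/4,3/4]$ and omit the clamping.
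\end{proof}

\subsection{Differential Privacy}

Fix a query sequence, and let $\Pi,\Pi'$ be the transcript laws on two inputs that differ in one record of one agent. A protocol is \emph{$(\epsilon,\delta)$-DP} if always $\Pi(E)\le e^\epsilon\Pi'(E)+\delta$ for all events $E$. It is \emph{$\rho$-zCDP} if the R\'enyi divergence of every order $\lambda>1$ between $\Pi$ and $\Pi'$ is always at most $\lambda\rho$.

We use these standard facts \cite{BS,DR}. The parameters of pure DP and of zCDP add under adaptive composition. An $\epsilon$-DP protocol is $\epsilon^2/2$-zCDP, and a $\rho$-zCDP protocol is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. For inputs that differ in $k$ records, $\rho$ becomes $k^2\rho$ and $(\epsilon,\delta)$ becomes $(k\epsilon,ke^{k\epsilon}\delta)$.

\begin{definition}[\textbf{Limited protocol}]
A protocol is \emph{$(k,J,\eta)$-limited} if the following holds whenever the queries and all but at most $k$ records are fixed. There is a law $R$ such that, for every value of the free records, the transcript law is within total variation distance $\eta$ of a law $\tilde\Pi$ with $\KL(\tilde\Pi\|R)\le J$.
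\end{definition}

We call a sample from $\tilde\Pi$ a \emph{surrogate transcript}. Under any prior on the free records, its mutual information with them is at most $J$.

\begin{lemma}\label{lem:limited}
A $\rho$-zCDP protocol is $(k,k^2\rho,0)$-limited for every $k$. Let $\epsilon\le1$, $\delta\le(\epsilon/T)^2$, and let $L$ be a real number with $1\le L\le\frac12\ln(1/\delta)$. Then an $(\epsilon,\delta)$-DP protocol is $(k,2L,L/T)$-limited with $k=\lfloor L/\epsilon\rfloor\ge L/(2\epsilon)$.
\end{lemma}

\begin{proof}
Let $R$ be the transcript law for one value of the free records, and $\Pi$ the law for any other. The first claim is group privacy as $\lambda\to1$. For the second, group privacy shows that $(\Pi-e^LR)_+$ has total mass $s\le ke^L\delta\le L\sqrt\delta/\epsilon\le L/T$. The law $\tilde\Pi=\min\{\Pi,e^LR\}+sR$ is within $s$ of $\Pi$, and $\tilde\Pi\le(e^L+1)R\le e^{2L}R$.
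\end{proof}

\subsection{Hellinger Distance and Protocols}

Let $h^2(\Pi,\Pi')=1-\sum_\pi\sqrt{\Pi(\pi)\Pi'(\pi)}$. Then $h$ is a metric, $h^2$ is jointly convex, $h^2\le\TV\le\sqrt2\,h$, and $2h^2\le\KL$. In particular,
\begin{equation}\label{eq:surrogate}
\TV(\Pi,\tilde\Pi)\le\eta\quad\Longrightarrow\quad h^2(\Pi,R)\le2\eta+\KL(\tilde\Pi\|R)\quad\text{for every law }R.
\end{equation}
Messages may be real-valued. Each lower bound involves finitely many inputs, so the message laws have densities with respect to their average, and we write sums for the corresponding integrals.

A \emph{protocol family} $(\Pi_a)$ is the collection of transcript laws of a board protocol in which agent $i$ has input $a_i$ and independent private coins. Data drawn independently across agents can be regarded as part of the coins. We write $a[i\leftarrow b_i]$ for $a$ with its $i$th input replaced by $b_i$.

\begin{lemma}[{\cite{BJKS,Jayram}; see \cite[Section 2.2 and Lemma 2]{BGMNW}}]\label{lem:cutpaste}
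In a protocol family, if $\{a_i,b_i\}=\{a_i',b_i'\}$ for every $i$, then $h(\Pi_a,\Pi_b)=h(\Pi_{a'},\Pi_{b'})$. Moreover, for an absolute constant $C_1$ and all $a,b$,
\[
h^2(\Pi_a,\Pi_b)\le C_1\sum_ih^2\big(\Pi_a,\Pi_{a[i\leftarrow b_i]}\big).
\]
\end{lemma}

\subsection{Sparse Vector Technique}

An SVT instance for queries of sensitivity $1/n$ adds $\mathrm{Lap}(2/(n\epsilon))$ noise to its threshold once, and fresh $\mathrm{Lap}(4/(n\epsilon))$ noise to each query. It answers $\bot$ until a noisy query reaches the noisy threshold. Then it answers $\top$ and stops. It is $\epsilon$-DP, also for adaptively chosen queries \cite[Theorem 3.23]{DR}.

\section{Decentralized Sparse Vector Protocols}\label{sec:upper}

In this section, we give the upper bounds. Suppose that $\pr_iQ$ has two separated parts. Then agent $i$ can announce without noise which part its reading is near, provided that an SVT first checks that it is near one of them. This step is the stable release of \cite{BSU,BTT}. The announcement narrows $Q$ down, which may disconnect another agent's projection and let that agent speak. We show that finitely many such steps suffice for every gate that is not tangled.

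A \emph{splitting tree} for a nonempty compact set $K$ is a finite binary tree of nonempty compact sets with root $K$. Each internal node is the union of its two children, and has an owner $i$ for which the projections $\pr_i$ of the children are disjoint. Each leaf $K'$ satisfies $P(K')\cap Y=\emptyset$.

\begin{lemma}\label{lem:tree}
If $(Q,Y)$ is not tangled, then $Q$ has a splitting tree. If it is local, the one-node tree is a splitting tree.
\end{lemma}

\begin{proof}
The second claim is the definition. Call a nonempty compact set \emph{good} if it has a splitting tree, and \emph{bad} otherwise. We first show that if $K$ is good, then for some $r>0$ every nonempty compact $K'\subseteq K^r$ is good. We use induction on the height of the tree. At a leaf, $P(K')\subseteq P(K)^r$ misses $Y$ for small $r$. At a node with children $K_0,K_1$ and owner $i$, take $r$ valid for both children and smaller than $\frac12\dist(\pr_iK_0,\pr_iK_1)$. The sets $K'\cap K_0^r$ and $K'\cap K_1^r$ cover $K'$, have disjoint $i$th projections, and are each good or empty. So $K'$ is good.

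The intersection of a chain of bad sets is nonempty and compact, and each of its neighborhoods contains a member of the chain. It is therefore bad. If $Q$ is bad, Zorn's lemma gives a minimal bad set $K\subseteq Q$. If some $\pr_iK$ were disconnected, $K$ would split into two smaller compact sets with disjoint $i$th projections. Both would be good, and so would $K$. Hence all projections of $K$ are connected. Also $P(K)$ meets $Y$, since otherwise $K$ would be a leaf. Thus the gate is tangled.
\end{proof}

Fix a splitting tree for $Q$, of height $D$. Choose $\gamma_0>0$ so that at every internal node the owner's projections of the two children are at least $8\gamma_0$ apart, and $\dist(P(K),Y)\ge8\gamma_0$ at every leaf $K$. The protocol is Algorithm~\ref{alg:tree}. For $D=0$ it consists of $N$ independent local SVTs, as in \cite{Ding,FSKS}.

\begin{algorithm}[ht]
\caption{Sparse Vector Technique along a Splitting Tree}\label{alg:tree}
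\begin{algorithmic}[1]
\STATE Each agent starts one SVT instance with threshold $2\gamma_0$ and keeps it for the whole run.
\FOR{$t=1,\dots,T$}
\STATE Set $K=Q$.
\WHILE{$K$ is an internal node, with owner $i$}
\STATE Agent $i$ submits $\dist(v_{t,i},\pr_iK)$ to its SVT. On $\top$, fire and stop.
\STATE Agent $i$ announces a child $K'$ that minimizes $\dist(v_{t,i},\pr_iK')$. Set $K=K'$.
\ENDWHILE
\STATE Every agent $i$ submits $\dist(v_{t,i},\pr_iK)$ to its SVT.
\STATE If some answer is $\top$, fire and stop. Otherwise the round is silent.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Privacy and Accuracy Analysis}

\begin{theorem}\label{thm:tree}
Let $\epsilon\le1$, $0<\beta\le1/3$ and $n\ge8\ln(N(D+2)T/\beta)/(\gamma_0\epsilon)$. Algorithm~\ref{alg:tree} implements the gate with tolerance $\gamma_0$ and is $(\epsilon,\beta)$-DP. If $D=0$, it is $\epsilon$-DP.
\end{theorem}

\begin{proof}
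There are at most $N(D+2)T$ Laplace variables. Let $G$ be the event that all are smaller than $\gamma_0/2$ in absolute value. By a union bound, $\Pr[G]\ge1-\beta$. On $G$, a submitted distance of at most $\gamma_0$ gets $\bot$, and the answer $\bot$ implies a distance below $3\gamma_0$.

For accuracy, assume $G$. Suppose that $v_t$ is within $\gamma_0$ of $x\in Q$. At an internal node containing $x$, the answer is $\bot$. The child containing $x$ is announced, because its projection is within $\gamma_0$ of $v_{t,i}$ and the other is at least $7\gamma_0$ away. So the leaf contains $x$ and the round is silent. Conversely, in a silent round $v_t$ is within $3\gamma_0$ of $P(K)$ for a leaf $K$, so $v_t\notin Y^{\gamma_0}$.

For privacy, let $D_i,D_i'$ be neighbors and fix the other datasets. Consider a hybrid protocol in which agent $i$ computes its announcements from the fixed dataset $D_i$, while its SVT uses its actual input. The hybrid accesses that input only through one SVT with queries of sensitivity $1/n$, so it is $\epsilon$-DP. On input $D_i$ it equals the real protocol. On input $D_i'$, run both with the same coins and assume $G$. Before each announcement, the reading from $D_i'$ is at distance less than $3\gamma_0$ from the projection of one child. Since $1/n\le\gamma_0$, the reading from $D_i$ is at distance less than $4\gamma_0$ from it, and so selects the same child. The two runs therefore agree on $G$. This gives $\Pi_{D_i'}(E)\le e^\epsilon\Pi_{D_i}(E)+\beta$. If $D=0$ there are no announcements, and the hybrid is the real protocol.
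\end{proof}

\subsection{Sample Complexity of an Arbitrary Gate}

Publishing every reading with noise implements any gate, but a union bound over the rounds loses a logarithm. Repeating only the suspicious measurements removes this loss.

\begin{theorem}\label{thm:generic}
For $\gamma<\frac12\dist(Q,Y)$, the sample complexity is $O(\sqrt{T/\rho})$ under $\rho$-zCDP and $O(T/\epsilon)$ under $\epsilon$-DP, where $\rho,\epsilon\le1$ and the constants depend on $N,m,Q,Y,\gamma$.
\end{theorem}

\begin{proof}
In a \emph{measurement}, every agent publishes $v_{t,i}$ with fresh noise in each coordinate. The noise is Gaussian with variance $mT/(\rho n^2)$, or Laplace with scale $2mT/(\epsilon n)$. Any $2T$ measurements then satisfy $\rho$-zCDP or $\epsilon$-DP, respectively. Call a measurement \emph{low} if it is closer to $Q^\gamma$ than to $Y^\gamma$, and \emph{high} otherwise. For $n$ of the stated order, it is high with probability at most $1/20$ when $v_t\in Q^\gamma$, and low with probability at most $1/20$ when $v_t\in Y^\gamma$.

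Draw a public integer $B$ uniformly from $\{1,\dots,T\}$. In each round, measure until the lows outnumber the highs, and then declare the round silent. Measurements after the first in a round are \emph{extra}. When the $B$th extra measurement of the run is called for, fire. At most $2T$ measurements are made.

Let $M_t\in[0,\infty]$ be the number of extra measurements that round $t$ would use without this limit. These variables are independent of $B$, so round $t$ fires with probability at most $\E M_t/T$. If $v_t\in Q^\gamma$, the hitting time of a biased random walk gives $\E M_t\le(1-2/20)^{-1}-1=1/9$. In the first round with $v_t\in Y^\gamma$, the lows ever outnumber the highs with probability at most $1/19$. The total error probability is at most $1/9+1/19<1/3$.
\end{proof}

\section{Lower Bounds for All Protocols}\label{sec:lower}

Both lower bounds have two steps. We first use privacy to find a round in which the transcript hardly changes between certain readings near $Q$. We then show that such a transcript hardly changes when the agents' parts of those readings are recombined, even if the result lies in $Y$. We begin with the second step.

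\subsection{Rigidity of Public Protocols}

For two agents and $\zeta=0$, the next lemma is the argument behind Kushilevitz's characterization of privately computable functions \cite{Kush}. Statistical versions of that characterization appear in \cite{KMR,MPR}. We give a direct proof for $N$ agents by stopping a Hellinger process, in the sense of \cite{JS}. The bound does not depend on the number of messages.

\begin{lemma}\label{lem:rigid}
Let $(\Pi_a)$ be a protocol family on a finite product $A=\prod_iA_i$. Let $\Gamma$ be a set of $g\ge1$ pairs in $A$ such that, for each $i$, the edges $\{a_i,a_i'\}$ with $(a,a')\in\Gamma$ connect $A_i$. If $h^2(\Pi_a,\Pi_{a'})\le\zeta$ for all $(a,a')\in\Gamma$, then
\[
\TV(\Pi_y,\Pi_z)\le7g^2\zeta^{1/3}\qquad\text{for all }y,z\in A.
\]
\end{lemma}

\begin{proof}
We may assume $0<\zeta\le1$. Given a prefix $\tau$ of the transcript, the agents' coins remain independent. So the law of the next message depends only on $\tau$ and the speaker's input. Define it arbitrarily if that input cannot produce $\tau$. Let $d_{y,z}(\tau)$ be the squared Hellinger distance between these laws under $y$ and $z$. Let $R_{y,z}$ be the transcript law that draws each message from the normalized geometric mean of the two laws, or arbitrarily if that mean vanishes. For every prefix $\tau$,
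\begin{equation}\label{eq:affinity}
\sqrt{\Pi_y(\tau)\Pi_z(\tau)}=R_{y,z}(\tau)\prod_{\sigma\prec\tau}\big(1-d_{y,z}(\sigma)\big),
\end{equation}
where $\sigma$ runs over the proper prefixes of $\tau$. Any two inputs of the speaker are joined by a path of at most $g$ distinct edges. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:path}
d_{y,z}(\tau)\le g\sum_{e\in\Gamma}d_e(\tau).
\end{equation}

Put $b=\zeta^{2/3}$. Interrupt the protocol at the first unfinished prefix $\tau$ such that $\sum_{\sigma\preceq\tau}d_e(\sigma)>b$ for some $e\in\Gamma$, before the next message is sent. Let $E_e$ be the set of interruption prefixes at which this inequality holds for $e$. Along the messages actually sent, $\sum d_e\le b$ for every $e$, so $\sum d_{y,z}\le g^2b$ by \eqref{eq:path}. Summing \eqref{eq:affinity} over the outcomes of the interrupted protocol shows that any two of its laws have $h^2\le g^2b$. Their total variation distance is thus at most $u=g\sqrt{2b}$.

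It remains to show that interruption is unlikely. Let $e=(a,a')\in\Gamma$. Summing \eqref{eq:affinity} over complete transcripts gives
\[
\zeta\ge\E_{R_e}\Big[1-\prod_\sigma\big(1-d_e(\sigma)\big)\Big]\ge(1-\exp(-b))\,R_e(E_e)\ge\frac b2R_e(E_e).
\]
Also by \eqref{eq:affinity}, for every $y\in A$,
\[
R_e(E_e)\ge\sum_{\tau\in E_e}\min\{\Pi_a(\tau),\Pi_{a'}(\tau)\}\ge\Pi_a(E_e)-u\ge\Pi_y(E_e)-2u.
\]
Under $y$, the protocol is therefore interrupted with probability at most $g(2\zeta/b+2u)$. Hence
\[
\TV(\Pi_y,\Pi_z)\le u+g(2\zeta/b+2u)\le(3\sqrt2\,g^2+2g)\zeta^{1/3}\le7g^2\zeta^{1/3}.\qedhere
\]
\end{proof}

\subsection{Gates That Are Not Local}

If a gate is not local, then staying silent forces the agents to reveal a constant amount of information in a typical round. The hard inputs are correlated across agents, whereas Lemma~\ref{lem:rigid} needs independent coins. We hide the correlation behind one-time pads that the queries reveal round by round. Pads are used for a different purpose in the interactive lower bound of \cite{HU}.

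\begin{theorem}\label{thm:nonlocal}
Suppose that $Y$ meets $P(Q)$. If an $(Nn,J,\eta)$-limited protocol implements the gate on coordinate instances of dimension $NmT$, even with tolerance $0$, then
\[
J/T+\eta\ge c_N:=1/(4\cdot21^3N^7).
\]
\end{theorem}

\begin{proof}
Index the agents by $\mathbb Z_N$. Choose $y\in Y\cap P(Q)$ and points $x^l\in Q$, $l\in\mathbb Z_N$, with $x^i_i=y_i$. A record has one entry in $V$ for each pair $(t,l)$. Given $U_{1,i},\dots,U_{T,i}\in\mathbb Z_N$, every record of agent $i$ has the entry $x_i^{\,U_{t,i}-l}$ at $(t,l)$. Given a pad $\kappa_{t,i}\in\mathbb Z_N$, the query $q_{t,i}$ reads the entry $(t,\kappa_{t,i})$. So $U_{t,i}=a_i+\kappa_{t,i}$ gives $v_{t,i}=x_i^{a_i}$.

Draw all $Z_t$ and $\kappa_{t,i}$ independently and uniformly from $\mathbb Z_N$, and set $U_{t,i}=Z_t+\kappa_{t,i}$. Then $v_t=x^{Z_t}\in Q$. Let $\tilde\pi$ be the surrogate transcript when all records are free, and $\tilde\pi_{\le t}$ its part through round $t$. By the chain rule and the independence of $Z$ and $\kappa$,
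\[
J\ge\MI(Z;\tilde\pi\mid\kappa)=\sum_t\MI(Z_t;\tilde\pi,\kappa_{>t}\mid Z_{<t},\kappa_{\le t})\ge\sum_t\MI(Z_t;\tilde\pi_{\le t}\mid Z_{<t},\kappa_{\le t}).
\]
Fix $t$ and values of $Z_{<t},\kappa_{\le t}$ given which $\MI(Z_t;\tilde\pi_{\le t})\le J/T$.

Given these values, the variables $U_{s,i}$ with $s>t$ are uniform, mutually independent, and independent of $Z_t$. The real transcript through round $t$ does not depend on later queries. For $a\in\mathbb Z_N^N$, let $\Pi_a$ be its law when $U_{t,i}=a_i+\kappa_{t,i}$, the earlier $U_{s,i}$ are as fixed, and the later ones are private uniform coins. This is a protocol family, and $\Pi_{l\mathbf1}$ is the law given $Z_t=l$.

Let $R$ be the conditional law of $\tilde\pi_{\le t}$. The $N$ divergences from $R$ of its laws given $Z_t=l$ sum to at most $NJ/T$. By \eqref{eq:surrogate}, for $l\ne0$,
\[
h^2(\Pi_{\mathbf0},\Pi_{l\mathbf1})\le2h^2(\Pi_{\mathbf0},R)+2h^2(\Pi_{l\mathbf1},R)\le8\eta+2NJ/T\le4N(J/T+\eta).
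\]
These $N-1$ pairs connect the inputs of every agent. All rounds before $t$ have readings in $Q$. The input $\mathbf0$ gives $v_t\in Q$, while the input $a$ with $a_i=i$ gives $v_t=y$. So round $t$ fires with probability at most $1/3$ under the first, and at least $2/3$ under the second. Lemma~\ref{lem:rigid} now gives $1/3\le7N^2(4N(J/T+\eta))^{1/3}$.
\end{proof}

\subsection{Tangled Gates}

Under approximate DP the transcript can reveal a constant amount of information in every round, as Algorithm~\ref{alg:tree} does. What it cannot do is distinguish two readings when the data can move from one to the other, record by record, without leaving $Q^\gamma$.

Let records lie in $V^T$, and let round $t$ read the $t$th entry. The \emph{profile} of a round lists these entries for all $Nn$ records. A \emph{link} is a pair $(x,x')$ of profiles with the following property: whichever of its two entries each record takes, the reading lies in $Q^\gamma$. A link has \emph{width} $n_0$ if $x$ and $x'$ agree outside the first $n_0$ records of each agent.

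\begin{lemma}\label{lem:link}
Let a $(k,J,\eta)$-limited protocol implement the gate with tolerance $\gamma\ge0$. Let $\Gamma$ be a finite nonempty set of links of width $n_0$, and put $w=\lceil n_0/k\rceil$. There is a protocol family $(\Pi_x)$, indexed by profiles, such that:
\begin{enumerate}
\item[(a)] $\TV(\Pi_x,\Pi_y)\ge1/3$ if the reading of $x$ is in $Q^\gamma$ and that of $y$ is in $Y^\gamma$;
\item[(b)] the average of $h^2(\Pi_x,\Pi_{x'})$ over $(x,x')\in\Gamma$ is at most $C_2Nw^2(J/T+\eta)$, for an absolute constant $C_2$.
\end{enumerate}
\end{lemma}

Before proving the lemma, we derive the lower bound from it.

\begin{theorem}\label{thm:tangled}
For every tangled gate and every $\gamma>0$ there is $c>0$ with the following property. If a $(k,J,\eta)$-limited protocol implements the gate with tolerance $\gamma$ on coordinate instances of dimension $mT$, then
\[
\lceil n/k\rceil^2\,(J/T+\eta)\ge c.
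\]
\end{theorem}

\begin{proof}
Take a compact set $K\subseteq Q$ with connected projections and a point $y\in Y\cap P(K)$. Let $S\subseteq K$ be a finite $\gamma/3$-net, enlarged so that $y_i\in A_i:=\pr_iS$ for every $i$. Joining the points of $A_i$ at distance at most $\gamma$ gives a connected graph. Otherwise the closed $\gamma/3$-neighborhoods of two parts of $A_i$ would disconnect $\pr_iK$.

Identify a point $x\in V^N$ with the profile in which every record of agent $i$ has the entry $x_i$. Let $\Gamma$ consist of all pairs $(x,x[i\leftarrow a])$ with $x\in S$, $a\in A_i$ and $\|a-x_i\|\le\gamma$. Each is a link of width $n$, since every mixed reading is within $\gamma$ of $x\in Q$. These pairs connect every $A_i$, and $g=|\Gamma|$ depends only on the gate and $\gamma$.

By Lemma~\ref{lem:link}(b), every pair in $\Gamma$ has $h^2\le\zeta:=gC_2N\lceil n/k\rceil^2(J/T+\eta)$. For any $x\in S$, Lemma~\ref{lem:link}(a) and Lemma~\ref{lem:rigid} give $1/3\le\TV(\Pi_x,\Pi_y)\le7g^2\zeta^{1/3}$.
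\end{proof}

The proof of Lemma~\ref{lem:link} is a fingerprinting argument \cite{BUV} carried out in Hellinger distance. Its prior is a discrete form of Tardos's arcsine law \cite{Tardos}, and the use of blocks of records to gain the factor $\sqrt{\log(1/\delta)}$ comes from \cite{SU}.

\begin{proof}[Proof of Lemma~\ref{lem:link}]
\emph{Step 1: the random input.} Cut the first $n_0$ records of each agent into $w$ blocks of size at most $k$. Define a distribution on $\{0,\dots,w\}$ by
\[
\nu_c=\frac1{M\sqrt{(c+1)(w+1-c)}}.
\]
By convexity, $\sum_{s=1}^{p-1}(s(p-s))^{-1/2}\le\int_0^p(s(p-s))^{-1/2}\,ds=\pi$ for every integer $p\ge2$. In particular the normalizing constant satisfies $M\le\pi$.

Make the following choices independently. For each round $t$, draw a uniform link $e_t=(x,x')\in\Gamma$. For each $t$ and $i$, draw a \emph{level} $c_{t,i}\sim\nu$ and then a uniform vector $(X_{t,i,j})_{j\le w}\in\{0,1\}^w$ with $c_{t,i}$ ones. In round $t$, block $j$ of agent $i$ takes its entries from $x'$ if $X_{t,i,j}=1$. All other entries come from $x$. Every reading lies in $Q^\gamma$.

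Until the end of Step 4 we condition on all the links. Let $F_t(c)$ be the transcript law given that the levels in round $t$ are $c=(c_1,\dots,c_N)$. This is a protocol family in $c$.

\emph{Step 2: one block.} Fix $i$ and $j$, and let $W$ consist of the bits of all other blocks of all agents in all rounds. Given $W$, the bits $X_{1,i,j},\dots,X_{T,i,j}$ are independent and affect at most $k$ records. So their mutual informations with the surrogate transcript sum to at most $J$. Let $R_W$ be the law of the surrogate given $W$, and let $G^t_{W,b}$ be the law of the real transcript given $W$ and $X_{t,i,j}=b$. By \eqref{eq:surrogate},
\begin{equation}\label{eq:block}
\sum_t\E\,h^2\big(G^t_{W,X_{t,i,j}},R_W\big)\le J+2T\eta.
\end{equation}

\emph{Step 3: adjacent levels.} Fix $t$ as well, and let $\Sigma=\sum_{j'\ne j}X_{t,i,j'}$. Given $\Sigma$, the bit $X_{t,i,j}$ is independent of $W$. For $1\le s\le w$ and $s'=w+1-s$, we have
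\[
\Pr[\Sigma=s-1,\,X_{t,i,j}=0]=\frac{\nu_{s-1}s'}w,\qquad
\Pr[\Sigma=s-1,\,X_{t,i,j}=1]=\frac{\nu_ss}w.
\]
Both are at least $\mu_s:=\min\{s,s'\}/(Mw\sqrt{2ss'})$, and
\begin{equation}\label{eq:mu}
\sum_{s=1}^w\frac1{\mu_s}=\sqrt2\,Mw\sum_{s=1}^w\frac{\max\{s,s'\}}{\sqrt{ss'}}\le\sqrt2\,\pi^2w^2\le14w^2.
\end{equation}
By the triangle inequality, the $t$th term of \eqref{eq:block} is at least
\[
\frac12\sum_s\mu_s\,\E\big[h^2(G^t_{W,0},G^t_{W,1})\mid\Sigma=s-1\big].
\]
Now average over $j$. Suppose that $j$ is uniform and the other $w-1$ bits form a uniform vector with $s-1$ ones. Setting bit $j$ to $0$ gives a uniform vector of level $s-1$, and setting it to $1$ gives a uniform vector of level $s$. We condition on the other agents' levels in round $t$ and use the joint convexity of $h^2$. This gives
\begin{equation}\label{eq:levels}
\sum_t\E_c\sum_s\mu_s\,h^2\big(F_t(c[i\leftarrow s-1]),F_t(c[i\leftarrow s])\big)\le2(J+2T\eta),
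\end{equation}
where $c\sim\nu^N$.

\emph{Step 4: the ends of a link.} Put $\omega_{t,i}(c)=\max_{a,b}h^2(F_t(c[i\leftarrow a]),F_t(c[i\leftarrow b]))$. The triangle and Cauchy--Schwarz inequalities, with \eqref{eq:mu} and \eqref{eq:levels}, give
\[
\sum_t\E_c\,\omega_{t,i}(c)\le28w^2(J+2T\eta).
\]
For every $c$, Lemma~\ref{lem:cutpaste} bounds both $h^2(F_t(c),F_t(\mathbf0))$ and $h^2(F_t(c),F_t(w\mathbf1))$ by $C_1\sum_i\omega_{t,i}(c)$. Therefore
\[
\frac1T\sum_th^2\big(F_t(\mathbf0),F_t(w\mathbf1)\big)\le224\,C_1Nw^2(J/T+\eta).
\]
This holds for every choice of the links. We can thus fix a round $t$ and the links of all other rounds so that the average of $h^2(F_t(\mathbf0),F_t(w\mathbf1))$ over $e_t$ obeys the same bound.

Let $\Pi_x$ be the transcript law when round $t$ has profile $x$ and the other rounds are drawn from their fixed links as in Step 1. Those draws are independent across agents, so $(\Pi_x)$ is a protocol family. For $e_t=(x,x')$ we have $F_t(\mathbf0)=\Pi_x$ and $F_t(w\mathbf1)=\Pi_{x'}$, which proves (b). All other readings lie in $Q^\gamma$. So round $t$ fires with probability at most $1/3$ if its reading is in $Q^\gamma$, and at least $2/3$ if it is in $Y^\gamma$. This proves (a).
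\end{proof}

\subsection{Sample Complexity Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $\ln(1/\delta)\ge2\ln T$, so $\Lambda\ge2\ln T$.

\emph{Upper bounds.} For local gates, use Theorem~\ref{thm:tree} with $D=0$ and $\beta=1/3$, taking $\epsilon=\sqrt\rho$ for zCDP. For splittable gates, Theorem~\ref{thm:tree} with $\beta=\delta$ gives $O(\ln(1/\delta)/\epsilon)$ if $\delta>0$. For all gates, Theorem~\ref{thm:generic} gives $O(\sqrt{T/\rho})$ and $O(T/\epsilon)$. With $\rho=\epsilon^2/(16\ln(1/\delta))$ it also gives $O(\sqrt{T\ln(1/\delta)}/\epsilon)$.

For the lower bounds, we pass to coordinate instances by Lemma~\ref{lem:logistic}.

\emph{All gates.} This is the standard packing argument. Fix $x\in Q$ and $y\in Y$, and let $p_t$ be the probability of firing in round $t$ when all readings are $x$. Changing the $t$th reading to $y$ raises that probability to at least $2/3$. Group privacy gives $2/3\le e^{Nn\epsilon}(p_t+Nn\delta)$. If $Nn\epsilon\le T$, then $TNn\delta\le1$, and summing over $t$ gives $e^{Nn\epsilon}\ge T/3$. In either case $n\ge\ln(T/3)/(N\epsilon)$.

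\emph{Gates that are not local.} Under zCDP, Lemma~\ref{lem:limited} and Theorem~\ref{thm:nonlocal} give $N^2n^2\rho\ge c_NT$. Under $(\epsilon,\delta)$-DP, take $L=c_N\Lambda/4$, which is at least $1$ for large $T$. Lemma~\ref{lem:limited} then gives $J/T+\eta=3L/T<c_N$. So Theorem~\ref{thm:nonlocal} forces $Nn>k\ge L/(2\epsilon)$.

\emph{Tangled gates.} Let $c$ be as in Theorem~\ref{thm:tangled}, and take $L=\min\{1/2,c/12\}\Lambda$, again at least $1$ for large $T$. Then $w=\lceil n/k\rceil$ satisfies $w^2\ge cT/(3L)\ge4$. Hence
\[
n>(w-1)k\ge\frac{wL}{4\epsilon}\ge\frac{\sqrt{cTL/3}}{4\epsilon}=\Omega\big(\sqrt{T\Lambda}/\epsilon\big).\qedhere
\]
\end{proof}

\begin{remark}
A trusted curator implements every gate with $O(\log T/\epsilon)$ records under pure DP, by applying SVT to $\dist(v_t,Q)$. All the gaps in Theorem~\ref{thm:main} are therefore caused by decentralization. Secure computation can emulate the curator, but it needs resources that our model excludes, such as private links with an honest majority, or computational assumptions.
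\end{remark}

\section{Examples}\label{sec:examples}

In this section $m=1$ and $0<\alpha\le1/8$. By \eqref{eq:loss}, $v_i>1/2$ means that the new model lowers the clipped loss of agent $i$.

\textbf{Some agent improves.} Let $Q=[0,1/2]^N$ and $Y=\{\max_iv_i\ge1/2+\alpha\}$. This is the rule by which IPP-ADMM decides whether anything is broadcast. It is local, since $P(Q)=Q$.

\textbf{Votes and consensus.} For $2\le r\le N$, let $Q$ be the set where fewer than $r$ readings exceed $1/2$, and $Y$ the set where at least $r$ readings reach $1/2+\alpha$. Alternatively, let $Q$ be the diagonal and $Y=\{\max_iv_i-\min_iv_i\ge\alpha\}$. In both cases $Q$ is connected and has full projections, so the gate is tangled. Asking that two agents improve, instead of one, thus raises the cost under zCDP from $O(\log T)$ to $\Theta(\sqrt T)$.

\textbf{Decided votes.} Let $I_0=[0,1/3]$ and $I_1=[2/3,1]$, and let $f$ be a nonconstant Boolean function. Let $Q$ and $Y$ be the unions of the boxes $\prod_iI_{b_i}$ over $f(b)=0$ and $f(b)=1$, respectively. A subset of $Q$ with connected projections lies in one box, so $H(Q)=Q$. The gate is local if $f^{-1}(0)$ is a subcube, and splittable otherwise. Unanimity among decided agents is therefore cheap under approximate DP and expensive under zCDP.

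\textbf{A pinwheel.} Let $N=2$ and $Y=\{(\frac12,\frac12)\}$, and let $Q$ be the union of the four disjoint segments
\[
[0,\tfrac23]\times\{0\},\qquad\{1\}\times[0,\tfrac23],\qquad[\tfrac13,1]\times\{1\},\qquad\{0\}\times[\tfrac13,1].
\]
Every component $K$ of $Q$ has $P(K)=K$. Yet both projections of $Q$ are $[0,1]$, so the gate is tangled. Deleting any one segment makes it splittable. The class of a gate thus cannot be read off from the components of $Q$ one at a time.

\textbf{The global objective.} Let $\bar v=\frac1N\sum_iv_i$, $Q=\{\bar v\le1/2\}$ and $Y=\{\bar v\ge1/2+\alpha\}$. This gate is tangled. For it we can also track $N$ and $\alpha$.

\begin{theorem}\label{thm:mean}
There is an absolute constant $C_3$ such that, for $\rho,\epsilon\le1$, the sample complexity of this gate with tolerance $0$ is
\begin{align*}
&\Theta\Big(\frac1\alpha\sqrt{\frac T{N\rho}}\Big)&&\text{under $\rho$-zCDP, if }T\ge C_3N,\\
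&\Theta\Big(\frac1{\alpha\epsilon}\sqrt{\frac{T\ln(1/\delta)}N}\Big)&&\text{under $(\epsilon,\delta)$-DP, if }0<\delta\le(\epsilon/T)^2\text{ and }T\ge C_3N\max\{1,\ln(1/\delta)\}.
\end{align*}
The implied constants are absolute. The lower bounds hold for logistic instances of dimension $T$.
\end{theorem}

\begin{proof}
For the upper bounds, run the Gaussian protocol of Theorem~\ref{thm:generic}, and call a measurement high if its mean exceeds $1/2+\alpha/2$. The noise in the mean has standard deviation $\sqrt{T/(N\rho)}/n$, so $n\ge4\sqrt{T/(N\rho)}/\alpha$ suffices. For $(\epsilon,\delta)$-DP take $\rho=\epsilon^2/(16\ln(1/\delta))$.

For the lower bounds, put $n_0=\lceil8\alpha n\rceil\le n$ and $s=\alpha n/n_0\le1/8$. For a set $S$ of agents, define a profile $x^S$ as follows. The first $n_0$ entries of agent $i$ are $1/2+s$ if $i\in S$ and $1/2-2s$ otherwise, and the remaining entries are $1/2$. The agent's reading is $1/2+\alpha$ or $1/2-2\alpha$, respectively. All entries lie in $[1/4,3/4]$, so Lemma~\ref{lem:logistic} applies.

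Split the agents into sets $S$ and $S'$ of size at most $2N/3$ each. Then $(x^\emptyset,x^S)$ and $(x^\emptyset,x^{S'})$ are links of width $n_0$. Apply Lemma~\ref{lem:link} to these two links, and write $\Pi_S$ for $\Pi_{x^S}$. By part (a) and Lemma~\ref{lem:cutpaste},
\[
\frac1{3\sqrt2}\le h(\Pi_\emptyset,\Pi_{S\cup S'})=h(\Pi_S,\Pi_{S'})\le h(\Pi_\emptyset,\Pi_S)+h(\Pi_\emptyset,\Pi_{S'}).
\]
Part (b) then gives $Nw^2(J/T+\eta)\ge c$ for an absolute constant $c>0$.

Under zCDP take $k=1$, so that $w^2\ge cT/(N\rho)$. Under $(\epsilon,\delta)$-DP take $L=\frac12\ln(1/\delta)$ in Lemma~\ref{lem:limited}, so that $w^2\ge cT/(3NL)$ and $k\ge L/(2\epsilon)$. In both cases $w\ge2$ if $C_3$ is large. The claims follow from $8\alpha n>n_0-1\ge(w-1)k\ge wk/2$.
\end{proof}

\begin{remark}
The zCDP lower bound in Theorem~\ref{thm:mean} is essentially what group privacy yields from the local-model bounds of \cite{Asi,DuchiRogers}. That reduction does not reach the $(\epsilon,\delta)$-DP bound, which concerns agents with far more than $\log(1/\delta)/\epsilon$ records when $T\gg N\log(1/\delta)$.
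\end{remark}

\section{Conclusions}\label{sec:conclusion}

We have determined which joint rules a fixed number of agents can monitor over public links at the price of SVT. Under zCDP, they are exactly the rules that independent local tests, like those of IPP-ADMM, already implement. Under approximate DP, they also include the rules that yield to a splitting tree. Every other rule, including the test of the global objective, costs as much as composition over all $T$ rounds.

Several questions remain. We have not shown that $\log T$ is optimal for local gates under zCDP. Our hard instances use different data distributions at different agents, and models of dimension $\Theta(T)$ and norm $\Theta(\sqrt T)$, so the classification may change when these are restricted. Finally, Theorem~\ref{thm:nonlocal} uses the online arrival of the queries, and we do not know which splittable gates remain expensive under zCDP when all queries are announced in advance.

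\begin{thebibliography}{99}\small

\bibitem{Asi} H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.

\bibitem{BJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 2004.

\bibitem{BTT} R. Bassily, O. Thakkar, and A. Thakurta. Model-agnostic private learning. In \emph{NeurIPS}, 2018.

\bibitem{BGMNW} M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In \emph{STOC}, 2016. arXiv:1506.07216.

\bibitem{BS} M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem{BSU} M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. In \emph{SODA}, 2017.

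\bibitem{BUV} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

\bibitem{CU} A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. In \emph{STOC}, 2021.

\bibitem{Ding} J. Ding, J. Wang, G. Liang, J. Bi, and M. Pan. Towards plausible differentially private ADMM based distributed machine learning. In \emph{CIKM}, 2020. arXiv:2008.04500.

\bibitem{DuchiRogers} J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. In \emph{COLT}, 2019.

\bibitem{DNRRV} C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, and S. Vadhan. On the complexity of differentially private data release: Efficient algorithms and hardness results. In \emph{STOC}, 2009.

\bibitem{DR} C. Dwork and A. Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.

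\bibitem{FSKS} A. Friedman, I. Sharfman, D. Keren, and A. Schuster. Privacy-preserving distributed stream monitoring. In \emph{NDSS}, 2014.

\bibitem{HU} M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. In \emph{FOCS}, 2014.

\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, second edition, 2003.

\bibitem{Jayram} T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In \emph{APPROX--RANDOM}, 2009.

\bibitem{KMR} R. K\"unzler, J. M\"uller-Quade, and D. Raub. Secure computability of functions in the IT setting with dishonest majority and applications to long-term security. In \emph{TCC}, 2009.

\bibitem{Kush} E. Kushilevitz. Privacy and communication complexity. \emph{SIAM J. Discrete Math.}, 1992.

\bibitem{MPR} H. K. Maji, M. Prabhakaran, and M. Rosulek. Complexity of multi-party computation problems: The case of 2-party symmetric secure function evaluation. In \emph{TCC}, 2009.

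\bibitem{MMPRTV} A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In \emph{FOCS}, 2010.

\bibitem{SU} T. Steinke and J. Ullman. Between pure and approximate differential privacy. \emph{J. Privacy and Confidentiality}, 2016.

\bibitem{Tardos} G. Tardos. Optimal probabilistic fingerprint codes. \emph{J. ACM}, 2008.

\bibitem{ZNZ} Z. Zhang, R. Nakada, and L. Zhang. Differentially private federated learning: Servers trustworthiness, estimation, and statistical inference. arXiv:2404.16287, 2024.

\end{thebibliography}

\end{document}
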